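# Efficient One-Step Estimation of Hilbert-Valued Parameters without an Efficient Influence Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A pathwise differentiable Hilbert-valued parameter need not have an efficient influence function (EIF). Luedtke and Chung showed that one-step estimators are efficient when it does, and gave a rate of convergence for a regularized one-step estimator when it does not. We extend their efficiency theorem to the second case. The pathwise derivative and a smoothness ellipsoid determine a single efficiency bound, which reduces to the classical one when a square-integrable EIF exists. When none exists, we show under regularity conditions that, along suitable local alternatives, the squared error of any estimator equals this bound plus a nonnegative term, to first order in probability. A one-step estimator with an operator-valued regularizer attains the bound, whereas coordinatewise regularization can miss it by an arbitrarily large factor. We also give conditions under which a validated choice of regularizer attains the bound without knowledge of the smoothness. For the counterfactual density and the dose-response function we obtain explicit constants. These are attained even when the product of the nuisance errors is of larger order than $n^{-1/2}$.

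## 1 Introduction

Semiparametric theory gives an exact description of how well a pathwise differentiable Euclidean parameter can be estimated. The variance of its EIF is a lower bound, and one-step estimators attain it (Bickel et al., 1993). Luedtke and Chung (2024), hereafter LC, carried this theory over to Hilbert-valued parameters. Their Theorem 2 yields an efficient estimator whenever there is a square-integrable EIF and two error terms are negligible.

LC also found that many natural parameters have no EIF. For those, their Theorem 5 bounds the order of the error of a regularized estimator. It comes with no lower bound or constant, and its optimal tuning depends on the unknown smoothness. LC left open the analysis of their cross-validation loss, and their confidence sets in this setting do not shrink in norm.

Other work on functions that depend on nuisance parameters gives rates, comparisons with a specified oracle, or limit laws for projections and point evaluations (Foster and Syrgkanis, 2023; Kennedy, 2023; Kennedy et al., 2023; Rodriguez et al., 2026). These results do not identify the smallest achievable error.

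Exact minimax constants originate with Pinsker (1980), and their adaptive attainment with Efromovich and Pinsker (1984). Extensions include locally asymptotically normal function estimation problems (Golubev, 1991), general regression likelihoods (Efromovich, 1996), biased data (Efromovich, 2004), and missing responses (Jiang and Efromovich, 2020). Tsybakov (1997) treated general loss functions in white noise. For Gaussian linear models in which the noise and the ellipsoid have different principal axes, Juditsky and Nemirovski (2018) and Pathak et al. (2024) showed that linear estimators are nearly minimax. To our knowledge, no corresponding exact theory has been available for general pathwise differentiable parameters with estimated nuisances.

We develop such a theory. Our contributions are the following.

1. We define one efficiency bound for parameters with and without an EIF, and show that it recovers the classical bound in the former case (Theorem 1).
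2. When there is no EIF, we prove a convolution-type theorem for arbitrary estimators and show that a one-step estimator attains the bound (Theorem 2). This is our main result.
3. We evaluate the bound for a broad class of parameters (Theorem 3) and obtain confidence balls of asymptotically optimal radius.
4. We show that selection with LC's loss attains the bound adaptively (Theorem 4).
5. We verify our conditions for the counterfactual density and the dose-response function (Corollary 2).

Several ideas in the proofs are borrowed. Gaussian least favorable priors are due to Pinsker, and their duality with minimax linear rules appears in Pilz (1986). We integrate by parts as in the van Trees inequality (Gill and Levit, 1995), but against a bounded nonlinear test function. This gives convergence in probability without a likelihood expansion in growing dimension. Proofs are in the appendices.

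## 2 Constructing estimators and an efficiency bound

### 2.1 Notation

We observe $n$ iid draws from a member of $\mathcal P$, a model of mutually absolutely continuous distributions on a Polish space. We fix $P_0\in\mathcal P$ and study sampling from distributions near it. The empirical distribution is $P_n$, and $Qf=\int f\,dQ$. The $L^2(P_0)$ and $L^\infty(P_0)$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, also for vector-valued functions. All statistics are assumed measurable.

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(h_k)_{k=1}^\infty$. We use $\|\cdot\|$ for its norm and for operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The projection onto the span of $h_1,\dots,h_K$ is $\Pi_K$, and $N=\lceil\log n\rceil$. For fixed $u,R>0$, put

$$|h|_u^2=\sum_k k^{2u}\langle h,h_k\rangle^2,\qquad \mathcal E=\{h:|h|_u\le R\},\qquad \Lambda_uh_k=k^{-u}h_k .$$

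The parameter $\nu:\mathcal P\to\mathcal H$ is pathwise differentiable. That is, at each $P$ there is a bounded linear map $\dot\nu_P$ from the tangent space to $\mathcal H$ such that $\nu(P_\epsilon)=\nu(P)+\epsilon\dot\nu_P(s)+o(\epsilon)$ along every quadratic mean differentiable submodel with score $s$. Its adjoint $\dot\nu_P^*$ is the efficient influence operator. We abbreviate

$$T=\dot\nu_{P_0},\qquad \Sigma=TT^*,\qquad \Sigma_{jk}=\langle h_j,\Sigma h_k\rangle ,$$

and let $\mathcal S$ be the orthogonal complement of $\ker T$ in the tangent space.

Throughout, we assume that $T\neq0$ and that $\{s:|Ts|_u<\infty\}$ is dense in the tangent space. Thus smoothness does not itself reduce the tangent space. The assumption is automatic if $T$ is surjective: with $L=T^*\Sigma^{-1}$, the scores $s-L(I-\Pi_K)Ts$ converge to $s$.

### 2.2 One-step estimation with an operator-valued regularizer

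Let $W$ be a bounded operator on $\mathcal H$ such that $W\dot\nu_P$ is Hilbert–Schmidt. The series

$$\phi_P^W=\sum_k\dot\nu_P^*(W^*h_k)\,h_k$$

converges in $L^2(P;\mathcal H)$, and $\langle\phi_P^W,h\rangle=\dot\nu_P^*(W^*h)$ almost surely for each $h$. In this sense $\phi_P^W$ is the EIF of $W\nu$. We write $\phi_0^W$ when $P=P_0$, so that $\|\phi_0^W\|_2=\|WT\|_{\rm HS}$.

Split the sample into equal halves. For $j=1,2$, let $\widehat P^j\in\mathcal P$ be fitted on one half, and let $P_n^j$ be the empirical distribution of the other. Whenever its terms are defined, put

$$\bar\nu_n^W=\frac12\sum_{j=1}^2\Big[W\nu(\widehat P^j)+P_n^j\phi^W_{\widehat P^j}\Big].\tag{1}$$

The choice $W=I$ gives LC's one-step estimator. The diagonal choice $\Gamma_\beta h_k=\beta_kh_k$ gives their estimator $\widetilde\nu_n^\beta$. The estimator in their Theorem 5 is the variant that shrinks toward the plug-in estimator instead of zero.

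Under sampling from $Q$,

$$\bar\nu_n^W-\nu(Q)=-(I-W)\nu(Q)+(P_n-Q)\phi_0^W+\frac12\sum_{j=1}^2(\mathcal R^j+\mathcal D^j),\tag{2}$$

where the remainder and drift terms are

$$\mathcal R^j=W[\nu(\widehat P^j)-\nu(Q)]+Q\phi^W_{\widehat P^j},\qquad \mathcal D^j=(P_n^j-Q)\big(\phi^W_{\widehat P^j}-\phi_0^W\big).$$

### 2.3 The efficiency bound

Let $\kappa(W)=\|(I-W)\Lambda_u\|$, so that $\|(I-W)h\|\le\kappa(W)|h|_u$. Define

$$J_n(W)=R^2\kappa(W)^2+\frac1n\operatorname{tr}(W\Sigma W^*),\qquad \Phi_n=\inf_WJ_n(W),$$

with the infimum over bounded operators. The criterion $J_n$ is convex, and adds the variance to the largest squared bias over $\mathcal E$. Taking $W=\Pi_K$ shows that $\Phi_n\to0$.

We call $(W_n)$ *optimal* if $J_n(W_n)/\Phi_n\to1$ and $W_nh_k=h_k$ for $k\le N$. If $T$ is surjective, we also require $\|W_n\|=O(1)$. We allow $W_n$ to be random, provided it is independent of the observations used in (1). The requirements are then understood in probability.

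**Lemma 1 (Existence of optimal regularizers).**

1. *If $T$ is surjective, restricting the infimum to $\|W\|^2\le2\|\Sigma\|\|\Sigma^{-1}\|$ leaves $\Phi_n$ unchanged.*
2. *The operator $W^\circ=W+(I-W)\Pi_N$ satisfies $J_n(W^\circ)\le[1+o(1)]J_n(W)$, uniformly in $W$.*

*Consequently, optimal sequences exist.*

## 3 Examples of parameters without an EIF

We use LC's Examples 1a and 2, where pathwise differentiability and the formulas below are established. In both, $Z=(X,A,Y)$, and $\mathcal P$ consists of all distributions equivalent to $P_0$ that satisfy the stated bounds. Fix $0<c<1<C$. A function is *strictly between* $c$ and $C$ if its essential infimum and supremum lie in $(c,C)$. We write $m_{P,h}(x)=\int_0^1h(t)\mu_P(t,x)\,dt$.

**Example 1 (Counterfactual density).** Let $A$ be binary and $Y\in[0,1]$. Let $g_P(x)=P(A=1\mid X=x)$, and let $\mu_P(\cdot,x)$ be the density of $Y$ given $A=1$ and $X=x$. Both are strictly between $c$ and $C$. We subtract the known constant term from the counterfactual density and set $\nu(P)=\int\mu_P(\cdot,x)P_X(dx)-1$. Thus $\mathcal H=\{h\in L^2[0,1]:\int h=0\}$, with $h_k=\sqrt2\cos(\pi k\,\cdot)$. For $\omega_P=a/g_P(x)$,

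$$\dot\nu_P^*(h)=\omega_P[h(y)-m_{P,h}(x)]+m_{P,h}(x)-Pm_{P,h}.$$

**Example 2 (Dose-response function).** Let $A\in[0,1]$ have conditional density $g_P(a\mid x)$ strictly between $c$ and $C$. Suppose $|Y|\le C$ and $\operatorname{var}_{P_0}(Y\mid A,X)\ge c$. Put $\mu_P(a,x)=E_P[Y\mid A=a,X=x]$ and $\nu(P)=\int\mu_P(\cdot,x)P_X(dx)$. Here $\mathcal H=L^2[0,1]$, with the cosine basis ordered by frequency. For $\omega_P=[y-\mu_P(a,x)]/g_P(a\mid x)$,

$$\dot\nu_P^*(h)=\omega_Ph(a)+m_{P,h}(x)-Pm_{P,h}.$$

## 4 Performance guarantees when there is an EIF

We first check that our definitions agree with the existing theory where it applies.

**Theorem 1 (Reduction to the classical bound).** *It holds that $n\Phi_n\to\|T\|_{\rm HS}^2\in(0,\infty]$. The limit is finite if and only if $\nu$ has a square-integrable EIF $\phi_0$ at $P_0$, and it then equals $\|\phi_0\|_2^2$.*

*Suppose this is the case, $|\nu(P_0)|_u<\infty$, and $(W_n)$ is a deterministic optimal sequence whose remainder and drift terms are $o_p(n^{-1/2})$ under $P_0$. Then*

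$$\bar\nu_n^{W_n}-\nu(P_0)=P_n\phi_0+o_p(n^{-1/2}).$$

In particular, $W_n=I$ is optimal in this case, and this choice is the subject of LC's Theorem 2. In every other case $n\Phi_n\to\infty$.

## 5 Performance guarantees and inference when there is no EIF

### 5.1 Efficiency of regularized one-step estimators

Pathwise differentiability concerns one direction at a time, while the number of relevant directions now grows with $n$. We therefore need some uniformity, and either of two conditions will suffice.

For a mean-zero $s$ with $\|s\|_\infty<1$, let $P[s]$ have density $1+s$ relative to $P_0$. When $P[s]\in\mathcal P$, put $r(s)=\nu(P[s])-\nu(P_0)-Ts$. Fix a positive sequence $\eta_n$ such that

$$(n\eta_n^2)^{-2u}=o(\Phi_n).\tag{3}$$

If $n\Phi_n\to\infty$, one choice is $\eta_n^2=n^{1/(2u)-1}$, which tends to zero for $u>1/2$.

**Condition 1.** Let $\mathcal S_n=\{s\in\mathcal S:|Ts|_u\le R,\ \|s\|_2\le\eta_n\}$. Uniformly over $s\in\mathcal S_n$, we have $\|s\|_\infty\to0$, $P[s]\in\mathcal P$ for large $n$, $\|r(s)\|=o(\Phi_n^{1/2})$, and $|r(s)|_u\to0$.

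**Condition 2.** The map $T$ is surjective, and $\{(Lh_k)^2:k\ge1\}$ is uniformly $P_0$-integrable. Moreover, $P[s]\in\mathcal P$ whenever $\|s\|_\infty$ is small enough, and $\|r(s)\|/\|s\|_2\to0$ as $\|s\|_\infty\to0$.

Condition 2 does not involve $u$, $R$ or $n$, and permits unbounded scores. Condition 1 permits semiparametric models and compact $T$. For instance, consider a nonparametric model on $[0,1]$ in which $P_0$ has a density bounded away from zero and infinity, and let $\nu(P)=\sum_kk^{-\alpha}P[\cos(\pi k\,\cdot)]h_k$ with $0<\alpha\le1/2$. Here $r=0$, and Condition 1 holds for $u>\alpha+1/2$ and $\eta_n\to0$, by compactness of the Sobolev embedding into the continuous functions.

A sequence $(Q_n)$ in $\mathcal P$ is *local* if $\|dQ_n/dP_0-1\|_\infty\to0$ and $\nu(Q_n)-\nu(P_0)\in\mathcal E$. If $T$ is surjective, we only require this difference to be within distance $o(\Phi_n^{1/2})$ of $\mathcal E$.

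**Theorem 2 (Efficiency without an EIF).** *Suppose that $\nu$ has no square-integrable EIF at $P_0$, and that Condition 1 or Condition 2 holds. There are mean-zero functions $\psi_n\in L^2(P_0;\mathcal H)$ and sets $\mathcal Q_n\subset\mathcal P$ with the following properties.*

*(i) Every sequence $Q_n\in\mathcal Q_n$ is local and has $\|dQ_n/dP_0-1\|_2\le\eta_n$. Under Condition 1, it has $\nu(Q_n)-\nu(P_0)\in\mathcal E$ exactly. For every estimator sequence $(\widetilde\nu_n)$, there are $Q_n\in\mathcal Q_n$ under which*

$$\|\widetilde\nu_n-\nu(Q_n)\|^2=[1+o_p(1)]\Big\{\Phi_n+\|\widetilde\nu_n-\nu(P_0)-P_n\psi_n\|^2\Big\}.\tag{4}$$

*(ii) Let $|\nu(P_0)|_u<\infty$ and let $(W_n)$ be optimal. Under every local sequence for which the remainder and drift terms are $o_p(\Phi_n^{1/2})$,*

$$\|\bar\nu_n^{W_n}-\nu(Q_n)\|^2\le[1+o_p(1)]\,\Phi_n.\tag{5}$$

*This remains true if (1) is computed from $n-o(n)$ of the observations.*

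*(iii) Every optimal sequence satisfies $\|\phi_0^{W_n}-\psi_n\|_2^2=o_p(n\Phi_n)$.*

Part (i) does not require the estimator to be regular. For each $\epsilon>0$, every estimator has squared error above $(1-\epsilon)\Phi_n$ with probability tending to one along some local sequence. By (ii), the one-step estimator has squared error below $(1+\epsilon)\Phi_n$ with probability tending to one. The assumption on the remainder and drift is that of LC's Theorem 2, with $\Phi_n^{1/2}$ in place of $n^{-1/2}$.

The sequence $\psi_n$ takes over the role of the EIF. By (4), the excess error of an estimator is its squared distance from $\nu(P_0)+P_n\psi_n$. By (iii), all optimal regularizers lead to this same influence function.

### 5.2 Evaluating the bound

The bound has a closed form when $\Sigma$ couples only nearby basis elements.

**Condition 3.** It holds that $K^{-1}\sum_{k\le K}\Sigma_{kk}\to\tau$. For each $\epsilon>0$, $\sum_{j:|j-k|>\epsilon k}\Sigma_{jk}^2\to0$ as $k\to\infty$.

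Here $\Sigma_{kk}$ is the classical efficiency bound for the scalar parameter $\langle\nu,h_k\rangle$.

**Theorem 3 (Form of the bound).** *If $T$ is surjective, then $\Phi_n\asymp n^{-2u/(2u+1)}$. If Condition 3 also holds, then*

$$\Phi_n\sim\big[(2u+1)R^2\big]^{\frac1{2u+1}}\left[\frac{u\,\tau}{(u+1)\,n}\right]^{\frac{2u}{2u+1}}.\tag{6}$$

*In that case $\Gamma_\beta^\circ$ is optimal for*

$$\beta_k=[1-(k/K_n)^u]_+,\qquad K_n^{2u+1}=\frac{(u+1)(2u+1)R^2n}{u\tau}.$$

Formula (6) is Pinsker's, with $\tau$ in place of the noise variance. Without Condition 3, diagonal regularizers may fail to be optimal.

**Example 3 (Inefficiency of diagonal regularization).** Let $\nu(P)=E_P[Y\mid X=\cdot\,]\in L^2[0,1]^2$ for a bounded bivariate $Y$ in a locally nonparametric model. Under $P_0$, let $X$ be uniform, and let $Y$ have unit conditional variances and conditional correlation $\varrho\in(-1,1)$. Given an orthonormal basis $(e_j)$ of $L^2[0,1]$, put $(0,e_j)$ in position $j^2$, and put the $(e_j,0)$ in the remaining positions, in order. This ordering says that the second regression function is smoother than the first. Then

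$$\liminf_n\frac{\inf_\beta J_n(\Gamma_\beta)}{\Phi_n}\ge(1-\varrho^2)^{-2u/(2u+1)}.\tag{7}$$

The right side is unbounded as $|\varrho|\to1$. A nondiagonal regularizer gains by using the second outcome as a control variate for the first.

### 5.3 Construction of confidence sets

The following is immediate from (4) and (5).

**Corollary 1 (Confidence balls of optimal radius).** *Assume the conditions of Theorem 2 and fix $\epsilon>0$. Along any sequence for which (5) holds and $\widehat\Phi_n/\Phi_n\to1$ in probability, the ball centered at $\bar\nu_n^{W_n}$ with squared radius $(1+\epsilon)\widehat\Phi_n$ has coverage tending to one. Every data-dependent ball with squared radius at most $(1-\epsilon)\Phi_n$ has coverage tending to zero along some local sequence.*

Unlike LC's confidence sets, these balls shrink in the norm of $\mathcal H$. In exchange, they require $u$ and $R$ to be specified.

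### 5.4 Tuning parameter selection

Point estimation does not require $u$ or $R$. Set aside a validation sample of size $\lfloor n/\log n\rfloor$. Optionally, use a second subsample of that size to obtain a positive, invertible estimate $\widehat\Sigma$ of $\Sigma$. For each $u'$ and $R'$ in $\{i/N^2:1\le i\le N^3\}$, form the following candidates.

- Take $\Gamma_\beta^\circ$, where $\beta_k=[1-(k/K')^{u'}]_+$ and $K'=R'n^{1/(2u'+1)}$.
- If $\widehat\Sigma$ is available, also take $W^\circ$, where $W$ minimizes the criterion $J_n$ computed with $(u',R',\widehat\Sigma)$ to within a factor $1+1/n$, subject to $\|W\|^2\le2\|\widehat\Sigma\|\|\widehat\Sigma^{-1}\|$.

Compute (1) from the remaining observations for each candidate. Among the resulting estimates, let $\widehat\nu_n$ minimize the validation average of LC's loss

$$\mathcal L(z;h)=\tfrac12\|h-\nu(\widehat P^1)\|^2-\dot\nu^*_{\widehat P^1}[h-\nu(\widehat P^1)](z).$$

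This is a hold-out selector of the kind studied by van der Laan and Dudoit (2003). We measure the quality of the initial estimators by

$$\rho^j=\sup_{\|h\|\le1}\big|\langle\nu(\widehat P^j)-\nu(Q_n),h\rangle+Q_n\dot\nu^*_{\widehat P^j}(h)\big|,\qquad \Delta^j(h)^2=\operatorname{var}_{P_0}\big[\dot\nu^*_{\widehat P^j}(h)-T^*h\big].$$

**Theorem 4 (Adaptive efficiency).** *Suppose Condition 2 holds. Take any $u,R>0$ with $|\nu(P_0)|_u<\infty$, and any local sequence. For $j=1,2$, suppose that $\rho^j=o_p(n^{-u/(2u+1)})$ and that one of the following holds:*

*(a) Condition 3 holds, $\sup_k\Delta^j(h_k)=o_p(1)$, and $\sup_{\|h\|\le1}\Delta^j(h)=O_p(1)$;*

*(b) $\|\widehat\Sigma-\Sigma\|=o_p(1)$ and $\sup_{\|h\|\le1}\Delta^j(h)=o_p(1)$.*

*Then $\|\widehat\nu_n-\nu(Q_n)\|^2\le[1+o_p(1)]\Phi_n$.*

## 6 Study of the estimators in our examples

Let $\|\cdot\|_*$ be the $L^2$ norm for the product of Lebesgue measure on $[0,1]$ and $P_{0,X}$. Let $\widehat g$ and $\widehat\mu$ denote the nuisance estimates from either fold.

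**Corollary 2 (Exact constants).** *In Examples 1 and 2, Conditions 2 and 3 hold, with*

$$\tau=E_{P_0}\left[\frac1{g_{P_0}(X)}\right]\qquad\text{and}\qquad\tau=E_{P_0}\left[\frac{\operatorname{var}_{P_0}(Y\mid A,X)}{g_{P_0}(A\mid X)^2}\right],$$

*respectively. Hence (6) is the efficiency bound for all $u,R>0$.*

*If $|\nu(P_0)|_u<\infty$, then $\widehat\nu_n$ attains this bound along every local sequence for which $\widehat g$ and $\widehat\mu$ are $\|\cdot\|_*$-consistent and*

$$\begin{aligned}\|\widehat g-g_{Q_n}\|_*\,\|\widehat\mu-\mu_{Q_n}\|_*&=o_p(n^{-u/(2u+1)})&&\text{in Example 1},\\ \|(\widehat g-g_{Q_n})(\widehat\mu-\mu_{Q_n})\|_*&=o_p(n^{-u/(2u+1)})&&\text{in Example 2}.\end{aligned}$$

*If $u>1/2$, the lower bound holds with the same constant when the law of $(A,X)$ is known and $\nu(Q_n)-\nu(P_0)$ must lie exactly in $\mathcal E$.*

In these examples LC obtain an error of order $O_p(n^{-u/(2u+1)})$ when $u$ is known and the product of the nuisance errors is $O_p(n^{-1/2})$. Corollary 2 gives the optimal constant, needs no knowledge of $u$, and allows a product of polynomially larger order. Comparing the product with the target rate is familiar from Kennedy (2023) and Foster and Syrgkanis (2023). Here that comparison suffices for exact efficiency.

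In both examples $\tau=P_0\omega_{P_0}^2$. The cross-fitted sample mean of $\omega_{\widehat P^j}^2$ estimates it consistently, and so (6) supplies the $\widehat\Phi_n$ needed in Corollary 1.

## 7 Discussion

The absence of an EIF changes the rate of estimation, but an exact bound and an essentially unique sequence of optimal influence functions remain available.

Our results have some limitations. Theorem 2 needs Condition 1 or 2 in addition to pathwise differentiability. Under Condition 2 alone, the least favorable alternatives belong to the ellipsoid only up to a negligible error. Theorem 4 requires surjectivity and, when Condition 3 fails, an operator-norm consistent estimate of $\Sigma$. We have not established adaptive efficiency for compact $T$, or determined the exact risk when the remainder is not negligible.

# Appendices

## A Derivations for examples

### A.1 Examples 1 and 2: proof of Corollary 2

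We drop the subscript $P_0$, and let $t$ denote $y$ in Example 1 and $a$ in Example 2. Define $v(y)=E[\mu(y,X)/g(X)]$ in Example 1 and $v(a)=E[\operatorname{var}(Y\mid A=a,X)/g(a\mid X)]$ in Example 2. Then $v$ is bounded away from zero and infinity, and $P_0[\omega^2h(t)^2]=\int vh^2$. In particular, $\int v=\tau$.

Let $\mathcal P_1\subset\mathcal P$ be the submodel in which $(A,X)$ has its law under $P_0$, and let $T_1$ be the derivative in that submodel. Its adjoint is the first summand in the formula for $T^*$, which is orthogonal to the rest.

**Surjectivity and Condition 3.** In Example 1, since $\int h=0$,

$$\|T_1^*h\|_2^2=E\Big[g(X)^{-1}\int\{h(y)-m_h(X)\}^2\mu(y,X)\,dy\Big]\ge c\|h\|^2 .$$

In Example 2, $\|T_1^*h\|_2^2=\int vh^2$. Hence $T_1^*$ and $T^*$ are bounded below, and $T_1$ and $T$ are surjective.

The map $h\mapsto m_h$ is Hilbert–Schmidt because $\mu$ is bounded. Both adjoints therefore differ from $h\mapsto\omega h(t)$ by a compact operator. Since $\mathcal H$ has codimension at most one in $L^2[0,1]$, it follows that $\Sigma f_k-vf_k\to0$ in $L^2[0,1]$ for every weakly null sequence $(f_k)$ in $\mathcal H$.

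Taking $f_k=h_k$, the Riemann–Lebesgue lemma gives $\Sigma_{kk}\to\int v$. If $v'$ is a cosine polynomial of degree $m$, then $v'h_k$ involves only frequencies within $m$ of that of $h_k$, and $\|(v-v')h_k\|\le\sqrt2\|v-v'\|$. Approximating $v$ in this way proves Condition 3. The same argument applies to $T_1T_1^*$, with the same $\tau$.

**Condition 2.** Let $f_k$ be the projection of $h_k/v$ onto $\mathcal H$. It is weakly null and equals $h_k/v+o(1)$, so $\Sigma f_k=h_k+o(1)$. Hence $Lh_k=\omega h_k(t)/v(t)+o(1)$ in $L^2(P_0)$. The leading term is uniformly bounded, which gives uniform square integrability.

LC (Appendices B.1.3 and B.3.3) show that, for $P,Q\in\mathcal P$,

$$\langle\nu(P)-\nu(Q),h\rangle+Q\dot\nu_P^*(h)=\iint h(t)\Big(1-\frac{g_Q}{g_P}\Big)(\mu_P-\mu_Q)(t,x)\,dt\,Q_X(dx).\tag{8}$$

For $P=P_0$ and $Q=P[s]$, the left side is $-\langle r(s),h\rangle$. Bayes' rule gives $\|g_Q-g\|_\infty=O(\|s\|_\infty)$. Put $\bar s=E[s\mid A,X]$. In Example 1, $\mu_Q-\mu=\mu(s-\bar s)/(1+\bar s)$, evaluated at $a=1$. In Example 2, $\mu_Q-\mu=\operatorname{cov}(Y,s\mid A,X)/(1+\bar s)$. In both cases $\|\mu_Q-\mu\|_*=O(\|s\|_2)$, so $\|r(s)\|=O(\|s\|_\infty\|s\|_2)$. The strict bounds defining $\mathcal P$ ensure that it contains $P[s]$ for small $\|s\|_\infty$.

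**Attainment.** By (8) and Cauchy–Schwarz, $\rho^j$ is at most a constant times the product in the corollary. Since $|h_k|\le\sqrt2$, subtracting the formulas for the efficient influence operators gives

$$\sup_k\Delta^j(h_k)=O(\|\widehat g-g\|_*+\|\widehat\mu-\mu\|_*).$$

The bounds defining the model also give $\sup_{\|h\|\le1}\Delta^j(h)=O(1)$. Theorem 4(a) applies.

**Known law of $(A,X)$.** Let $u>1/2$ and choose $\eta_n\to0$. We verify Condition 1 for $\mathcal P_1$. On this submodel $\nu$ is affine, so $r=0$.

Every $s\in\mathcal S_n$ has the form $T_1^*h$ with $\|h\|=O(\eta_n)$. Put $w=T_1s$. Then $w=vh-E[\mu(\cdot,X)m_h(X)/g(X)]$ in Example 1, and $w=vh$ in Example 2. Since $\|m_h\|_\infty=O(\|h\|)$, we obtain $\|s\|_\infty=O(\|w\|_\infty+\eta_n)$. For every $K$, Cauchy–Schwarz gives

$$\|w\|_\infty\le\sqrt2\sum_k|\langle w,h_k\rangle|=O\big(K^{1/2}\eta_n+RK^{1/2-u}\big).$$

Letting $K\to\infty$ slowly verifies Condition 1. Theorems 2 and 3, applied to $\mathcal P_1$, give the last claim. ∎

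### A.2 Example 3: proof of (7)

By LC's Example 5, applied to each outcome, $T^*h=h(x)^\top[y-\nu(P_0)(x)]$. Thus $\Sigma$ acts on the span of $(e_j,0)$ and $(0,e_j)$ as the correlation matrix of the errors. Every $\Sigma_{kk}$ equals one, so $J_n(\Gamma_\beta)$ is the same as it would be for $\Sigma=I$. By Theorem 3, its infimum is asymptotically at least (6) with $\tau=1$.

Now take $K=K_n$ and $\beta$ from Theorem 3 with $\tau=1-\varrho^2$. On the $j$th pair of coordinates, let $W$ be the identity if $j\le K^{2/3}$, and the map $(a,b)\mapsto(\beta_j(a-\varrho b),0)$ otherwise. The position of $(e_j,0)$ is at least $j$, so

$$\kappa(W)\le K^{-u}+2K^{-4u/3},\qquad \operatorname{tr}(W\Sigma W^*)\le2K^{2/3}+(1-\varrho^2)\sum_j\beta_j^2 .$$

By the calculation (15) below, $J_n(W)$ is asymptotically at most (6) with $\tau=1-\varrho^2$. ∎

## B Proofs of the main results, and supporting lemmas

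### B.1 Proofs for Sections 2 and 4

**Proof of Lemma 1.** Suppose $J_n(W)<\infty$. Let $F$ project onto the span of the eigenvectors of $W\Sigma W^*$ whose eigenvalues exceed $\|\Sigma\|$, and put $W'=F+(I-F)W$. Then $I-W'=(I-F)(I-W)$, so $\kappa(W')\le\kappa(W)$. Also,

$$\|FT\|_{\rm HS}^2\le\|\Sigma\|\operatorname{rank}F\le\|FWT\|_{\rm HS}^2.$$

Hence $J_n(W')\le J_n(W)$. Finally, $\|W'T\|^2\le\|FT\|^2+\|(I-F)WT\|^2\le2\|\Sigma\|$. Since $W'=W'TL$ and $\|L\|^2=\|\Sigma^{-1}\|$, part 1 follows.

For part 2, $I-W^\circ=(I-W)(I-\Pi_N)$ and $\Pi_N$ commutes with $\Lambda_u$. Thus $\kappa(W^\circ)\le\kappa(W)$. Moreover,

$$\|(W^\circ-W)T\|_{\rm HS}\le\kappa(W)N^{u+1/2}\|T\|=o\big([nJ_n(W)]^{1/2}\big).$$

Applying these operations to near-minimizers of $J_n$ gives an optimal sequence. Here $\Phi_n>0$ for large $n$ by the first claim of Theorem 1, proved next. ∎

**Proof of Theorem 1.** Taking $W=I$ gives $n\Phi_n\le\|T\|_{\rm HS}^2$. By the standing density assumption and Gram–Schmidt, the tangent space has an orthonormal basis $(s_i)$ with $|Ts_i|_u<\infty$. Along any subsequence on which $nJ_n(W_n)$ is bounded, $\kappa(W_n)\to0$, and so $W_nTs_i\to Ts_i$ for every $i$. Fatou's lemma gives $\liminf\|W_nT\|_{\rm HS}\ge\|T\|_{\rm HS}$, which proves the limit.

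If a square-integrable EIF exists, Parseval's identity gives $\|\phi_0\|_2=\|T\|_{\rm HS}$. Conversely, if $T$ is Hilbert–Schmidt, then $\phi_0^I$ is such an EIF.

In that case an optimal sequence has $n\kappa(W_n)^2\to0$ and $\|W_nT\|_{\rm HS}\to\|T\|_{\rm HS}$. Together with convergence on each $s_i$, this implies $\|\phi_0^{W_n}-\phi_0\|_2=\|W_nT-T\|_{\rm HS}\to0$. Substitute in (2) with $Q=P_0$. ∎

### B.2 Proofs for Section 5.1

We first construct a Gaussian prior on scores.

**Lemma 2 (A nearly least favorable prior).** *For integers $K\ge1$ and $M\ge3$, there are at most $K$ orthonormal scores $\ell_j\in\mathcal S$ and numbers $c_j\in(0,M/n]$ with the following property. Let $\theta_j\sim N(0,c_j)$ be independent, and put*

$$S=\sum_j\theta_j\ell_j,\qquad d_j=\frac{c_j}{1+nc_j},\qquad b=\sum_jd_j\|T\ell_j\|^2 .$$

*Then $E|TS|_u^2\le R^2$, $\Pr\{|TS|_u^2>(1-1/M)R^2\}\le2/M$, and*

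$$b\ge(1-3/M)\big(\Phi_n-M^3\|T\|^2/n-R^2K^{-2u}\big).\tag{9}$$

**Proof.** *Step 1: duality.* We use Theorem 2 of Fan (1953), in the following form. Suppose a real function is concave and upper semicontinuous in a variable ranging over a compact convex Hausdorff set, and convex in a variable ranging over a convex set. Then the maximum over the first variable and the infimum over the second can be interchanged.

The positive operators $B$ with $\operatorname{tr}B\le1$ form a weak-$*$ compact convex subset of the trace class. For bounded $W$ with $\|WT\|_{\rm HS}<\infty$, the function

$$R^2\operatorname{tr}\big[B\Lambda_u(I-W)^*(I-W)\Lambda_u\big]+\|WT\|_{\rm HS}^2/n$$

is convex in $W$. It is affine and weak-$*$ continuous in $B$, because $\Lambda_u$ is compact. Its maximum over $B$ is $J_n(W)$. Hence there is a $B$ for which $G=R\Lambda_uB^{1/2}$ satisfies

$$\Phi_n=\inf_W\big\{\|(I-W)G\|_{\rm HS}^2+\|WT\|_{\rm HS}^2/n\big\}.$$

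On $\mathcal H\oplus\mathcal S$, define $\widetilde G(x,s)=Gx$ and $\Xi(x,s)=Gx-Ts/\sqrt n$. Let $\mathcal N=\ker\Xi$. The expression in braces equals $\|\widetilde G-W\Xi\|_{\rm HS}^2$. The range of $\Xi^*$ is dense in $\mathcal N^\perp$, so the operators $W\Xi$ with $W$ of finite rank are dense among the Hilbert–Schmidt operators that vanish on $\mathcal N$. Therefore

$$\Phi_n=\|\widetilde G|_{\mathcal N}\|_{\rm HS}^2 .$$

*Step 2: reduction to finite dimension.* Let $\mathcal N_1$ consist of those $(x,s)\in\mathcal N$ for which $x$ is orthogonal to every eigenvector of $B$ with eigenvalue above $M^{-3}$. Its codimension in $\mathcal N$ is at most $M^3$. On $\mathcal N$, the operator norm of $\widetilde G$ is at most $\|T\|/\sqrt n$. Restricting to $\mathcal N_1$ therefore lowers the squared Hilbert–Schmidt norm by at most $M^3\|T\|^2/n$.

Let $\mathcal N_2$ be the orthogonal complement of $\mathcal N_1\cap\ker(\Pi_K\widetilde G)$ within $\mathcal N_1$. Its dimension is at most $K$. Restricting to it loses at most a further $\|(I-\Pi_K)G\|_{\rm HS}^2\le R^2K^{-2u}$.

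*Step 3: the prior.* Choose an orthonormal basis $(x_j,s_j)$ of $\mathcal N_2$ that diagonalizes the form $\|x\|^2$. Then the $x_j$ are orthogonal, and so are the $s_j$. Discard the indices with $x_j=0$ or $s_j=0$, for which $Gx_j=0$. Set

$$e_j=\frac{x_j}{\|x_j\|},\qquad \ell_j=\frac{s_j}{\|s_j\|_2},\qquad c_j^0=\frac{\|s_j\|_2^2}{n\|x_j\|^2},\qquad c_j=\Big(1-\frac2M\Big)\min\Big(c_j^0,\frac Mn\Big).$$

Because $\|x_j\|^2+\|s_j\|_2^2=1$ and $Ts_j=\sqrt n\,Gx_j$,

$$\sqrt{c_j^0}\,T\ell_j=Ge_j,\qquad \frac{c_j^0}{1+nc_j^0}\|T\ell_j\|^2=\|Gx_j\|^2 .$$

Replacing $c_j^0$ by $c_j$ multiplies the last quantity by at least $(1-2/M)M/(M+1)\ge1-3/M$. Summing over $j$ and using Step 2 proves (9).

Finally, $|TS|_u^2=R^2\|B^{1/2}\sum_j(c_j/c_j^0)^{1/2}\xi_je_j\|^2$ for independent standard normal $\xi_j$. The matrix of this quadratic form has trace at most $(1-2/M)R^2$ and norm at most $R^2M^{-3}$. The variance of the form is thus at most $2R^4M^{-3}$, and Chebyshev's inequality finishes the proof. ∎

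For this prior, define

$$\gamma(z)=\sum_jc_j\ell_j(z)^2,\qquad \psi(z)=\sum_jnd_j\,\ell_j(z)\,T\ell_j .$$

Thus $\gamma(z)$ is the variance of $S(z)$. For any $t,w\in\mathcal H$,

$$c_j\|t-w\|^2+\|w\|^2/n=d_j\|t\|^2+(c_j+1/n)\|w-nd_jt\|^2 .$$

Apply this with $t=T\ell_j$ and $w=WT\ell_j$, and use $\sum_jc_j\|(I-W)T\ell_j\|^2\le R^2\kappa(W)^2$. Extending $(\ell_j)$ to an orthonormal basis of the tangent space then gives, whenever $J_n(W)<\infty$,

$$J_n(W)\ge b+\|\phi_0^W-\psi\|_2^2/n.\tag{10}$$

In particular, $b\le\Phi_n$. Since $nd_j\le\min(1,nc_j)$, we also have

$$\begin{gathered}\|\psi\|_2^2\le n\Phi_n,\qquad \|\psi(z)\|^2\le n\|T\|^2\gamma(z),\\ \|P_0(f\psi)\|\le\|T\|\|f\|_2,\qquad \|\langle\psi,h\rangle\|_2\le\|T\|\|h\|\end{gathered}\tag{11}$$

for real $f\in L^2(P_0)$ and $h\in\mathcal H$.

Given $0<\delta\le1/8$, choose a continuously differentiable $\chi$ with $\chi(x)=x$ for $|x|\le\delta$, $|\chi|\le2\delta$, and $0\le\chi'\le1$. For every $\theta$, let $Q_\theta$ have density

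$$p_\theta=1+\chi(S)-P_0\chi(S)$$

relative to $P_0$. Then $\|p_\theta-1\|_\infty\le4\delta$, $\|p_\theta-1\|_2\le\|S\|_2$, and $|S-\chi(S)|\le|S|1\{|S|>\delta\}$. These distributions need not all belong to $\mathcal P$.

**Lemma 3 (Realizing the prior in the model).** *Under the conditions of Theorem 2, one can choose $K$, $M$ and $\delta\to0$, depending on $n$, so that $b/\Phi_n\to1$ and*

$$P_0[\gamma1\{\gamma>1\}]=o(\Phi_n),\qquad P_0[(S^2+\gamma)1\{|S|>\delta\}]=o_p(\Phi_n).\tag{12}$$

*Moreover, there are sets $\Theta_n$ of prior probability tending to one on which $Q_\theta\in\mathcal P$, $\|S\|_2\le\eta_n$, $TS\in\mathcal E$, and, uniformly,*

$$\nu(Q_\theta)-\nu(P_0)=TS+o(\Phi_n^{1/2}).\tag{13}$$

*Under Condition 1, the left side of (13) belongs to $\mathcal E$ on $\Theta_n$.*

**Proof.** Theorem 1 gives $n\Phi_n\to\infty$. Note also that $E\|S\|_2^2\le MK/n$.

*Under Condition 1.* By (3), we can choose $K=o(n\eta_n^2)$ with $K^{-2u}=o(\Phi_n)$. Let $M\to\infty$ so slowly that $M^3=o(n\Phi_n)$, $MK=o(n\eta_n^2)$, and $M\sup_{\mathcal S_n}|r(s)|_u\to0$. Then $b/\Phi_n\to1$ by (9). Put $\delta=1/n+\sup_{\mathcal S_n}\|s\|_\infty$ and

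$$\Theta_n=\{\|S\|_2\le\eta_n,\ |TS|_u^2\le(1-1/M)R^2\}.$$

This event has probability tending to one. On it, $S\in\mathcal S_n$ and $Q_\theta=P[S]$. This gives (13) and the second part of (12). For large $n$, it also gives $|TS+r(S)|_u\le R$.

By Fubini's theorem, for large $n$ and almost every $z$, $\Pr\{|S(z)|\le\delta\}\ge\Pr(\Theta_n)\ge0.9$. Since $S(z)$ is a centered normal variable, $\gamma(z)\le\delta^2$. This gives the first part of (12).

*Under Condition 2.* We use $\Phi_n\asymp n^{-2u/(2u+1)}$, which is proved independently in Section B.3. First fix $M\ge8$ and take $K=\lceil Mn^{1/(2u+1)}\rceil$. Choose $\delta\le1/M$ such that $\|s\|_\infty\le4\delta$ implies $P[s]\in\mathcal P$ and $\|r(s)\|\le M^{-2}\|s\|_2$.

Since $S\in\mathcal S$, we have $S=LTS=S'+S''$, where $S'=L\Pi_KTS$ and $E\|S''\|_2^2\le\|L\|^2R^2K^{-2u}$. The covariance operator of $TS$ has norm at most $M\|T\|^2/n$. Hence

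$$\operatorname{var}S'(z)\le v_nF_K(z),\qquad v_n=M\|T\|^2K/n,\qquad F_K=K^{-1}\sum_{k\le K}(Lh_k)^2 .$$

Pointwise, $S^21\{|S|>\delta\}\le4S'^21\{|S'|>\delta/2\}+4S''^2$. For a standard normal $\xi$, it follows that

$$EP_0[S^21\{|S|>\delta\}]\le4v_nEP_0\big[F_K\xi^21\{F_K\xi^2>\delta^2/(4v_n)\}\big]+4\|L\|^2R^2K^{-2u}.$$

The family $(F_K\xi^2)_K$ is uniformly integrable and $v_n=O(\Phi_n)\to0$. The first term is therefore $o(\Phi_n)$. The second is at most a constant times $M^{-2u}\Phi_n$.

Now let $M\to\infty$ so slowly that the left side is $o(\Phi_n)$, $M^3=o(n\Phi_n)$, and $M^2\Phi_n=o(\eta_n^2)$. The last requirement is possible by (3). Then (9) gives $b/\Phi_n\to1$. Both parts of (12) follow from

$$E[S(z)^21\{|S(z)|>\delta\}]\ge\gamma(z)\Pr\{|S(z)|>\delta\}\ge\gamma(z)1\{\gamma(z)>1\}\Pr\{|\xi|>1\}.$$

Finally, $\|S\|_2=O_p(M\Phi_n^{1/2})=o_p(\eta_n)$, and

$$\|\nu(Q_\theta)-\nu(P_0)-TS\|\le M^{-2}\|S\|_2+\|T\|\|S-\chi(S)\|_2=o_p(\Phi_n^{1/2}).$$

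Together with Lemma 2, these bounds provide $\Theta_n$. ∎

From now on we use the choices in Lemma 3.

**Lemma 4 (Concentration of the squared error).** *If $\|dQ_n/dP_0-1\|_\infty\to0$ and $f_n\in\mathcal H$ satisfies $\|f_n\|^2=O(\Phi_n)$, then, under $Q_n$,*

$$\|f_n+(P_n-Q_n)\psi\|^2=\|f_n\|^2+\|\psi\|_2^2/n+o_p(\Phi_n).$$

*The same holds if $P_n$ is based on $n-o(n)$ observations.*

**Proof.** Let $\psi'=\psi1\{\gamma\le1\}$. By (11) and (12), $\|\psi-\psi'\|_2^2=o(n\Phi_n)$, so we may replace $\psi$ by $\psi'$.

Put $X_i=\psi'(Z_i)-Q_n\psi'$. By (11), $\|X_i\|^2\le4n\|T\|^2$. For large $n$, both $\|Q_n\psi'\|^2$ and the norm of the covariance operator $\Omega$ of $X_i$ are at most $2\|T\|^2$. Thus $\operatorname{tr}\Omega=\|\psi\|_2^2+o(n\Phi_n)$.

On expanding the square, the random terms are

$$\frac2n\sum_i\langle f_n,X_i\rangle,\qquad \frac1{n^2}\sum_{i\ne i'}\langle X_i,X_{i'}\rangle,\qquad \frac1{n^2}\sum_i\|X_i\|^2 .$$

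Their means are $0$, $0$ and $\operatorname{tr}\Omega/n$. Their variances are at most $4\|f_n\|^2\|\Omega\|/n$, $2\|\Omega\|\operatorname{tr}\Omega/n^2$ and $4\|T\|^2\operatorname{tr}\Omega/n^2$. Each is $O(\Phi_n/n)=o(\Phi_n^2)$. Using $n-o(n)$ observations changes these expressions only by factors $1+o(1)$. ∎

Since Lemma 4 holds for all such sequences, it holds uniformly. It may therefore be applied conditionally on random $(Q_n,f_n)$ with $\|f_n\|^2=O_p(\Phi_n)$.

**Proof of Theorem 2.** Take $\psi_n=\psi$ and $\mathcal Q_n=\{Q_\theta:\theta\in\Theta_n\}$. Lemma 3 gives the stated properties of $\mathcal Q_n$. Part (iii) follows from (10) and $b/\Phi_n\to1$.

*Part (ii).* Write $\nu(Q_n)=\nu(P_0)+w_n+w_n'$, where $w_n\in\mathcal E$ and $\|w_n'\|=o(\Phi_n^{1/2})$. We have $w_n'=0$ unless $T$ is surjective, in which case $\|W_n\|=O_p(1)$. Since $(I-W_n)\Pi_N=0$,

$$\|(I-W_n)\nu(Q_n)\|\le\kappa(W_n)\big\{R+|(I-\Pi_N)\nu(P_0)|_u\big\}+o_p(\Phi_n^{1/2})=R\kappa(W_n)+o_p(\Phi_n^{1/2}).$$

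By (iii) and Chebyshev's inequality, $(P_n-Q_n)(\phi_0^{W_n}-\psi)=o_p(\Phi_n^{1/2})$. Part (iii) also gives $\|\psi\|_2^2=\|W_nT\|_{\rm HS}^2+o_p(n\Phi_n)$. Applying Lemma 4 to (2), conditionally on $W_n$, bounds the squared error by $J_n(W_n)+o_p(\Phi_n)$. This proves (5).

*Part (i).* Draw $\theta$ from the prior, and then draw the sample from $Q_\theta$. Until the last paragraph of the proof, probabilities refer to this joint law. Put

$$U=TS-P_n\psi,\qquad f_\theta=\sum_j(d_j/c_j)\theta_jT\ell_j .$$

*Step 1: the length of $U$.* Since $d_j/c_j+nd_j=1$, we have $TS=f_\theta+P_0(S\psi)$. Also $Q_\theta\psi=P_0[\chi(S)\psi]$. By (11) and (12),

$$U=f_\theta-(P_n-Q_\theta)\psi+o_p(\Phi_n^{1/2}).\tag{14}$$

The identity $d_j^2/c_j+nd_j^2=d_j$ gives $E\|f_\theta\|^2+\|\psi\|_2^2/n=b$. The Gaussian vector $f_\theta$ has covariance operator of norm at most $\|T\|^2/n$, so $\operatorname{var}\|f_\theta\|^2\le2b\|T\|^2/n=o(\Phi_n^2)$. Lemma 4 now yields $\|U\|^2=[1+o_p(1)]\Phi_n$.

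*Step 2: $U$ is close to a transformed posterior score.* Let $q$ be the joint density of $\theta$ and the sample, and define

$$V=-\sum_jd_j\,(\partial_{\theta_j}\log q)\,T\ell_j .$$

Since $\partial_{\theta_j}p_\theta=\chi'(S)\ell_j-P_0[\chi'(S)\ell_j]$,

$$V=f_\theta-P_n\psi_\theta,\qquad \psi_\theta=\frac{\chi'(S)\psi-P_0[\chi'(S)\psi]}{p_\theta}.$$

Here $Q_\theta\psi_\theta=0$ and $Q_\theta\|\psi_\theta\|^2\le2\|\psi\|_2^2$. Hence $E\|V\|^2\le2\Phi_n$.

We have $|\chi'(S)-p_\theta|\le4\delta+1\{|S|>\delta\}$ and, by (11), $\|P_0[\chi'(S)\psi]\|\le\|T\|$. It follows that $Q_\theta\|\psi_\theta-\psi\|^2$ is at most a universal constant times

$$\delta^2n\Phi_n+n\|T\|^2P_0[\gamma1\{|S|>\delta\}]+\|T\|^2=o_p(n\Phi_n).$$

Chebyshev's inequality, conditionally on $\theta$, and (14) give $V-U=o_p(\Phi_n^{1/2})$.

*Step 3: $U$ is nearly orthogonal to every statistic.* Let $e$ be any $\mathcal H$-valued function of the sample with $\|e\|\le1$. Put $a=\langle V,e\rangle/\Phi_n^{1/2}$ and $a'=\langle U,e\rangle/\Phi_n^{1/2}$.

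For a fixed sample, the likelihood and $\tanh a'$ are bounded, continuously differentiable functions of $\theta$ with bounded derivatives. The prior is Gaussian, so we may integrate by parts in each $\theta_j$. Because $\partial_{\theta_j}U=T\ell_j$ and $d_j\le1/n$,

$$0\le E[a\tanh a']=\frac1{\Phi_n}E\Big[\operatorname{sech}^2(a')\sum_jd_j\langle T\ell_j,e\rangle^2\Big]\le\frac{\|T\|^2}{n\Phi_n}\to0 .$$

By Step 2, $Ea^2\le2$ and $a-a'=o_p(1)$. Cauchy–Schwarz and bounded convergence give $E[a(\tanh a-\tanh a')]\to0$. Thus $E[a\tanh a]\to0$, which forces $a=o_p(1)$. We conclude that $\langle U,e\rangle=o_p(\Phi_n^{1/2})$.

*Step 4: conclusion.* Write $\widetilde\nu_n-\nu(P_0)-P_n\psi=te$, where $t\ge0$ and $\|e\|=1$. Steps 1 and 3 give

$$\|te-U\|^2=t^2+\Phi_n+o_p(t\Phi_n^{1/2}+\Phi_n)=[1+o_p(1)](t^2+\Phi_n).$$

On $\Theta_n$, (13) shows that $\widetilde\nu_n-\nu(Q_\theta)=te-U+o(\Phi_n^{1/2})$. So (4) holds under the joint law, with $Q_\theta$ in place of $Q_n$.

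Let $D_n$ be the distance from one of the ratio $\|\widetilde\nu_n-\nu(Q_\theta)\|^2/(t^2+\Phi_n)$, truncated at one. Then $E[D_n\mid\theta\in\Theta_n]\to0$. There are therefore $\theta_n\in\Theta_n$ with $E[D_n\mid\theta=\theta_n]\to0$. Take $Q_n=Q_{\theta_n}$. ∎

### B.3 Proofs for Sections 5.2 and 5.4

**Proof of Theorem 3.** Surjectivity implies that $\Sigma$ lies between two positive multiples of $I$. The first claim therefore follows from (6) applied to $\Sigma=I$, and it suffices to work under Condition 3. That condition gives $K^{-1}\sum_kf(k/K)\Sigma_{kk}\to\tau\int f$ for continuous, compactly supported $f$ on $[0,\infty)$.

*Upper bound.* Put $K=K_n$, $f_0(x)=(1-x^u)_+$, and $\iota=u/[(u+1)(2u+1)]$. Then $\int x^uf_0=\iota$, $\int f_0^2=2u\iota$, and $\tau K\iota/n=R^2K^{-2u}$. Since $\kappa(\Gamma_\beta)\le K^{-u}$,

$$J_n(\Gamma_\beta)\le R^2K^{-2u}+\frac{\tau K}n\Big\{\int f_0^2+o(1)\Big\}=[2u+1+o(1)]R^2K^{-2u}.\tag{15}$$

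The right side is asymptotic to that of (6).

*Lower bound.* Consider any $W$ with $J_n(W)\le J_n(\Gamma_\beta)$. Then $t=\kappa(W)K^u$ is $O(1)$, and $\|W\|_{\rm HS}^2=O(K)$ by surjectivity. Fix a continuous $f\ge0$ with compact support in $(0,1]$. Put $f_k=f(k/K)$ and $F=\operatorname{diag}(f_k)$. Define the finite matrix

$$B_{jk}=\Sigma_{jk}\sqrt{f_jf_k}\,(k/j)^{u/2}.$$

The entries of $\Sigma F-B$ are $\Sigma_{jk}\,q(j/K,k/K)$, where

$$q(x,y)=f(y)-\sqrt{f(x)f(y)}\,(y/x)^{u/2}.$$

This function is bounded and uniformly continuous. It vanishes on the diagonal, and also when $y$ is outside the support of $f$. By Condition 3, the entries with $|j-k|>\epsilon k$ contribute $o(K)$ to $\|\Sigma F-B\|_{\rm HS}^2$. The others contribute at most $K\|\Sigma\|^2\sup_{|x-y|\le\epsilon}q(x,y)^2$. Hence $\|\Sigma F-B\|_{\rm HS}^2=o(K)$, and so $\operatorname{tr}(W\Sigma F)=\operatorname{tr}(WB)+o(K)$.

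The matrix $\Lambda_u^{-1}B$ has entries $\Sigma_{jk}(j^uf_jk^uf_k)^{1/2}$, so it is positive semidefinite. Therefore

$$\operatorname{tr}(WB)=\operatorname{tr}B-\operatorname{tr}[(I-W)\Lambda_u\Lambda_u^{-1}B]\ge\sum_k[1-\kappa(W)k^u]f_k\Sigma_{kk}.$$

Combining this with $\operatorname{tr}(W\Sigma W^*)\ge2\operatorname{tr}(W\Sigma F)-\operatorname{tr}(F\Sigma F)$ gives, uniformly over the $W$ considered,

$$J_n(W)\ge R^2K^{-2u}\Big\{t^2+\iota^{-1}\int(2f-f^2-2tx^uf)-o(1)\Big\}.$$

Let $n\to\infty$ and then let $f$ increase to $f_0$. The expression in braces becomes $t^2+2u+2(1-t)$, which is at least $2u+1$. This proves (6). Optimality of $\Gamma_\beta^\circ$ follows from (15) and Lemma 1. ∎

**Proof of Theorem 4.** *Step 1: one candidate is optimal.* Choose $u'$ in the grid with $0\le u-u'\le N^{-2}$. Then $n^{u-u'}\to1$.

In case (a), choose $R'$ so that $K'/K_n\to1$. The corresponding $\beta$ satisfies $\kappa(\Gamma_\beta)\le(K')^{-u'}\sim K_n^{-u}$ and $\beta_k\le f_0(k/K')$. By (15) and Lemma 1, this candidate is optimal.

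In case (b), choose $R'\to R$, and let $J_n'$ be the criterion computed with $(u',R',\widehat\Sigma)$. Since $\Sigma$ is invertible, $\widehat\Sigma$ lies between $[1-o_p(1)]\Sigma$ and $[1+o_p(1)]\Sigma$. As $u'\le u$, it follows that $J_n\le[1+o_p(1)]J_n'$ uniformly in $W$. For a deterministic optimal sequence $(W_n^\star)$, splitting the basis at index $n$ gives

$$\|(I-W_n^\star)\Lambda_{u'}\|\le n^{u-u'}\kappa(W_n^\star)+\|I-W_n^\star\|n^{-u'}=\kappa(W_n^\star)+o(\Phi_n^{1/2}).$$

Thus $\inf J_n'\le[1+o_p(1)]\Phi_n$. Lemma 1, with its first part applied to $\widehat\Sigma$, shows that the candidate for $(u',R')$ is optimal.

*Step 2: its remainder and drift are negligible.* Call this candidate $W$. We have $\|\mathcal R^j\|\le\|W\|\rho^j=o_p(\Phi_n^{1/2})$. For large $n$,

$$E\big[\|\mathcal D^j\|^2\mid W,\widehat P^j\big]\le\frac5n\sum_k\Delta^j(W^*h_k)^2 .$$

In both cases the sum is $o_p(\|W\|_{\rm HS}^2)$; in case (a), this uses that $W$ is diagonal. Surjectivity gives $\|W\|_{\rm HS}^2=O_p(n\Phi_n)$. Theorem 2(ii) therefore applies, and $h^\star=\bar\nu_n^W$ satisfies (5).

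*Step 3: selection has negligible cost.* Condition on all observations outside the validation sample, whose empirical distribution we denote by $P_v$. Let

$$\zeta=\max_{h\ne h^\star}\frac{|(P_v-Q_n)\dot\nu^*_{\widehat P^1}(h-h^\star)|}{\|h-h^\star\|},$$

where $h$ ranges over the at most $2N^6$ candidate estimates. Bounding the maximum of the squares by their sum shows that the conditional mean of $\zeta^2$ is at most

$$\frac{4N^6\big[\|T\|+\sup_{\|h\|\le1}\Delta^1(h)\big]^2}{\lfloor n/\log n\rfloor}.$$

Hence $\zeta^2=O_p(N^7/n)=o_p(\Phi_n)$.

Put $a=\|\widehat\nu_n-\nu(Q_n)\|$, $a^\star=\|h^\star-\nu(Q_n)\|$, and $w=\widehat\nu_n-h^\star$. Expanding $P_v\mathcal L(\cdot;\widehat\nu_n)\le P_v\mathcal L(\cdot;h^\star)$ gives

$$\tfrac12\big(a^2-a^{\star2}\big)\le\langle\nu(\widehat P^1)-\nu(Q_n),w\rangle+P_v\dot\nu^*_{\widehat P^1}(w)\le(\rho^1+\zeta)(a+a^\star).$$

Therefore $a\le a^\star+2(\rho^1+\zeta)\le[1+o_p(1)]\Phi_n^{1/2}$. ∎
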